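\documentclass[10pt,onecolumn,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb}

\def\R{\mathbf{R}}
\def\I{\mathbf{I}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{A dimension-free bound on the number of stationary points in regularized Non-Local Patch Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Non-Local Patch Regression (NLPR) denoises a patch by applying iteratively reweighted least-squares (IRLS) to the cost $\sum_j w_j(\|x-a_j\|^2+\varepsilon)^{p/2}$, which is non-convex for $p<1$. Let $D$ be the diameter of the data, $\varepsilon>0$, and $A=2+D/\sqrt\varepsilon$. We prove that for $0\le p<1$, where $p=0$ denotes the logarithmic (Cauchy) loss, the number of stationary points is bounded in terms of $p$ and $A$ alone. The bound does not involve the number of patches, their dimension or the weights, and it needs no separation or non-degeneracy assumption. For fixed $p>0$ it is $\exp(O(A^2\log A))$, and we construct examples with $\exp(\Omega(A))$ local minima. The range of $p$ is sharp: for every $p<0$, no such bound exists once $A$ is large. We deduce that IRLS always converges at a polynomial rate whose exponent depends only on $p$ and $A$. The same method bounds the number of modes of a unit-covariance Gaussian mixture, uniformly in the dimension and the number of components, when the centers lie in a ball of fixed radius $R<\sqrt2$. This fails for $R>\sqrt2$.
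\end{abstract}

\begin{IEEEkeywords}
Non-local patch regression, non-convex optimization, iteratively reweighted least-squares, stationary point, area contraction, propagation of smallness, \L ojasiewicz inequality.
\end{IEEEkeywords}

\section{Introduction}

Patch-based denoisers restore a pixel from other pixels whose surroundings look alike. In Non-Local Means (NLM) \cite{BCM}, pixel $i$ carries a patch $P_i\in\R^d$, each pixel $j$ of a search window receives the weight $w_{ij}=\exp(-\|P_i-P_j\|^2/h^2)$, and the estimate is the weighted mean. Non-Local Patch Regression (NLPR) \cite{CS12,CS13} replaces the mean by a minimizer of $\sum_jw_{ij}\|P-P_j\|^p$. Its best reported results are for $p$ well below $1$.

We drop the index $i$ and consider points $a_1,\dots,a_n\in\R^d$ with positive weights $w_j$ that sum to one. The regression is carried out by iteratively reweighted least-squares (IRLS), that is, by $x^{(t+1)}=T(x^{(t)})$, where
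\begin{equation}\label{irls}
T(x)=\frac{\sum_j\mu_j(x)a_j}{\sum_j\mu_j(x)},\qquad
\mu_j(x)=w_j(\|x-a_j\|^2+\varepsilon)^{p/2-1}.
\end{equation}
Chaudhury \cite{Cha} showed that this iteration decreases a regularized cost, and that it converges linearly when $1\le p\le2$. For $p<1$, he obtained convergence by assuming that the iterates stay in a ball with only one stationary point, and a rate by assuming that this point is a non-degenerate minimum. He asked for a sharper analysis of this regime. Both assumptions lead to the same question: how many stationary points can there be, and how degenerate can they be?

The available answers depend on the size of the problem. The \L ojasiewicz inequality gives convergence of descent methods on analytic costs \cite{AMA,AB}, but its exponent depends on the instance. For inverse powers of the distance, fewnomial theory bounds the number of non-degenerate stationary points by $4^{n^2}(3n)^{2n}$ \cite{GNS}. The bounds for Gaussian mixtures in \cite{AEH} also grow with $n$. For the unregularized logarithmic cost, Bauer, Catanese and Di Scala \cite{BCD} proved that the Hessian at a stationary point has at most one non-positive eigenvalue, and that stationary points are isolated. On the real line, one can remove the dependence on $n$ by counting zeros of an analytic function, as was done for Gaussian mixtures in \cite{DYPS,PW}. That argument has no general counterpart in several variables, where growth bounds do not control the number of common zeros \cite{CoS}.

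In this paper, we show that for $p\ge0$ neither $n$ nor $d$ matters. The number of stationary points and their degeneracy are both controlled by the diameter of the data in units of $\sqrt\varepsilon$. We know of no earlier bound of this kind for a multimodal location cost in more than one dimension.

The starting point is the Hessian formula of \cite{Cha}, which implies that the gradient flow shrinks areas. Such a flow has no closed invariant curve; this is the Bendixson criterion of Smith \cite{Smi} and of Li and Muldowney \cite{LM}. Closed curves of minima are excluded in a related way in \cite{BCD}. Our contribution is to turn this obstruction into a count. We show that a large cluster of stationary points forces a long valley on which the cost is almost constant. Area contraction then prevents this valley both from closing up and from being long.

\section{Analysis}

Put $E_p(s)=(s^p-1)/p$ for $p\ne0$, and $E_0(s)=\log s$. The cost behind \eqref{irls} is
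\begin{equation}\label{cost}
\Phi(x)=\sum_{j=1}^n w_jE_p\Big(\sqrt{\|x-a_j\|^2+\varepsilon}\Big).
\end{equation}
For $p>0$, this is the cost of \cite{Cha} up to an affine change. For $p=0$, it corresponds to the negative log-likelihood of a multivariate Cauchy or Student location parameter with known scale. In all cases, the stationary points of $\Phi$ are the fixed points of $T$.

\begin{theorem}\label{main}
Let $0\le p<1$, $\varepsilon>0$ and $D>0$. Put $A=2+D/\sqrt\varepsilon$ and $g=\max(p,A^{-2})$. There is an integer $N=N(p,A)$ with
\begin{equation}\label{N}
2\le N\le\exp\big(Cg^{-3}A^2\log A\big),
\end{equation}
where $C$ is an absolute constant, such that the following hold for all $n$ and $d$, all weights, and all data of diameter at most $D$.
\begin{enumerate}
\item $\Phi$ has at most $N$ stationary points. More precisely, there is a set $Z$ of at most $N$ points such that
\begin{equation}\label{eb}
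\frac{\|T(x)-x\|}{\sqrt\varepsilon}\ge
\Big(\frac12\min\Big\{1,\frac{\dist(x,Z)}{\sqrt\varepsilon}\Big\}\Big)^N\qquad(x\in\R^d).
\end{equation}
\item From any initialization, IRLS converges to a stationary point $x^\star$. The $k$-th largest of the steps $\|x^{(t+1)}-x^{(t)}\|$, $t\ge1$, is at most $C'\sqrt\varepsilon\,k^{-1-1/N}$, where $C'$ depends only on $p$ and $A$. Also, $\|x^{(t)}-x^\star\|=O(t^{-1/N})$, where the implied constant may depend on the data and the initialization.
\end{enumerate}
The bound must be exponential, and the condition $p\ge0$ is necessary:
\begin{enumerate}
\setcounter{enumi}{2}
\item For each $0\le p<1$ there is a $c_p>0$ such that, for all large $D/\sqrt\varepsilon$, some weighted data in $\R^3$ of diameter at most $D$ give at least $\exp(c_pD/\sqrt\varepsilon)$ strict local minima.
\item If $p<0$ and $D^2>8\varepsilon/|p|$, then for every $n\ge3$ some $n$ points in $\R^2$ of diameter at most $D$ give at least $n$ global minima.
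\end{enumerate}
\end{theorem}

The proof applies to other costs too. In the first case below there is no regularization, and the noise plays the role of $\varepsilon$.

\begin{theorem}\label{other}
Let $\nu$ denote a compactly supported probability measure on $\R^d$, and $C$ an absolute constant.
\begin{enumerate}
\item Let $0<p<1$, $d\ge3$, $h>0$ and $y\in\R^d$. Let $P$ be a random patch with values in $[0,R]^d$ plus independent $\mathcal N(0,\sigma^2\I)$ noise. The expected NLPR cost $x\mapsto\mathbf E\big[e^{-\|P-y\|^2/h^2}\|x-P\|^p\big]$ has at most $\exp(Cp^{-3}A^2\log A)$ stationary points, where $A=2+R/\sigma$.
\item Let $f=F'$ be positive, non-increasing and real-analytic on $[0,\infty)$. If $(tf(t))'>0$ everywhere, the number of stationary points of $\frac12\int F(\|x-a\|^2)\,d\nu(a)$ is bounded in terms of $f$ and the diameter of the support of $\nu$. If $(tf(t))'<0$ at some $t_0$, this number is unbounded over finitely supported $\nu$ on a circle of radius $\sqrt{t_0}$.
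\item If $\nu$ is supported in a ball of radius $R<\sqrt2$, the mixture $\int e^{-\|x-a\|^2/2}\,d\nu(a)$ has at most $\exp(C(2-R^2)^{-3})$ stationary points. For each $R>\sqrt2$, the number of modes of such mixtures is unbounded in $\R^2$.
\end{enumerate}
\end{theorem}

\subsection{Three properties of the cost}

We first isolate what the upper bounds need. Let $d\ge2$; the case $d=1$ follows by placing the line in a plane and projecting $Z$ back. Let $\nu$ be a probability measure whose support has diameter at most $A-2$. Let $\mathcal C$ be the convex hull of the support, and $\Omega=\{x:\dist(x,\mathcal C)\le1\}$. Thus $\Omega$ is convex and has diameter at most $A$.

Consider a smooth function $\Phi$ with gradient $G$ and Hessian $H$. Suppose there are constants $m,g\in(0,1]$ and $B\ge1$, and a function $M:\Omega\to[m,1]$, such that for every $x\in\Omega$:
\begin{itemize}
\item[(P1)] $T(x)=x-G(x)/M(x)$ is the mean of a probability measure $\pi_x\le\nu/m$.
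\item[(P2)] The two smallest eigenvalues of $H(x)$ sum to at least $gM(x)$.
\item[(P3)] $G$ extends holomorphically to the complex ball $\|z-x\|<1/B$, and its Jacobian satisfies $\|H(z)\|\le BM(x)$ there.
\end{itemize}
Complex vectors carry the Hermitian norm, and $z^T$ is the transpose without conjugation. Let $J\ge1$ bound the integral of $\|G\|$ along every segment in $\Omega$. By (P1), $J=A^2$ is always admissible. Set
\[
K=g^{-3}\big(A^2\log(2/m)+J/m\big).
\]
Until the end of Section~\ref{count}, $C$ denotes constants that depend only on $B$.

\begin{proposition}\label{general}
Assume (P1)--(P3). With $N=\lceil e^{CK}\rceil$, there is a set $Z$ of at most $N$ points such that $\|G(y)\|\ge(\frac12\min\{1,\dist(y,Z)\})^N$ for all $y\in\Omega$.
\end{proposition}

Let us check that this gives part 1 of Theorem~\ref{main}. For $\Phi(x)=\frac12\int F(\|x-a\|^2)\,d\nu(a)$, with $f=F'$ positive and non-increasing and $f(0)=1$, write $v=x-a$ and $t=\|v\|^2$. Then
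\[
M=\int f(t)\,d\nu,\qquad G=\int f(t)v\,d\nu,\qquad H=M\I-S,\qquad S=-2\int f'(t)vv^T d\nu .
\]
Property (P1) holds with $d\pi_x=f(t)\,d\nu/M$ and any $m\le f((A-1)^2)$. Since $S$ is positive semidefinite, the two smallest eigenvalues of $H$ satisfy
\begin{equation}\label{trace}
\lambda_1+\lambda_2\ge2M-\operatorname{tr}S=2\int\big(f(t)+tf'(t)\big)\,d\nu .
\end{equation}

For \eqref{cost}, we rescale so that $\varepsilon=1$. Then $f(t)=(1+t)^{p/2-1}$, and $1+t\le A^2$ on $\Omega$, so we take $m=A^{p-2}$. The identity $2(f+tf')=\big(p+\frac{2-p}{1+t}\big)f$ gives (P2) with $g=\max(p,A^{-2})$.

For complex $\zeta$ with $\|\zeta\|\le1/4$, the number $b=1+(v+\zeta)^T(v+\zeta)$ has real part at least $(1+t)/2$. The Jacobian of $b^{p/2-1}(v+\zeta)$ is
\[
b^{p/2-1}\big[\I-(2-p)(v+\zeta)(v+\zeta)^T/b\big],
\]
and its norm is at most $11f(t)$. So (P3) holds with $B=11$.

Finally, $\|G\|\le A^p\int(1+t)^{-1/2}d\nu$, so we may take $J=2A^p\log(1+A)$. Hence $K\le Cg^{-3}A^2\log A$. Since $\|T(x)-x\|\ge\|G(x)\|$ on $\Omega$, and $\|T(x)-x\|\ge1$ outside $\Omega$, we obtain \eqref{N} and \eqref{eb}.

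\subsection{Reduction to a curve}

We now start the proof of Proposition~\ref{general}. Fix
\[
\rho=10^{-5}g/B^2,\qquad r=\rho/20,\qquad Q=4B/(gm),\qquad\delta_0=10^{-5}r/Q .
\]
Call $x\in\Omega$ \emph{slow} if $\|G(x)\|\le\delta_0$. A slow point has $\|T(x)-x\|\le\rho/16$, so the real ball of radius $2\rho$ around it lies in $\Omega$. By (P2), at most one direction at $x$ lacks convexity. The other directions can be eliminated by a Lyapunov--Schmidt reduction.

\begin{proposition}\label{chart}
Let $x$ be slow, and let $e$ be a unit eigenvector for the smallest eigenvalue of $H(x)$. There is a curve $\gamma(s)=x+se+\beta(s)$, defined for complex $|s|\le\rho$, holomorphic inside this disc and real for real $s$, with the following properties.
\begin{enumerate}
\item $e^T\beta=0$, $\|\beta\|\le\rho$, and $\beta$ is $10^{-4}$-Lipschitz.
\item $G(\gamma(s))=u(s)e$, where $u$ is holomorphic and $|u|\le1$.
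\item If $y$ is real, $\|y-x\|\le\rho$ and $s=e^T(y-x)$, then $\|y-\gamma(s)\|\le Q\|G(y)\|$. Moreover, $\|G\|\le Q\|G(y)\|$ on the segment $[y,\gamma(s)]$. In particular, $|u(s)|\le Q\|G(y)\|$.
\end{enumerate}
\end{proposition}

To prove this, let $\Pi=\I-ee^T$, and let $H_\perp$ be the restriction of $H(x)$ to $e^\perp$. Its eigenvalues are at least $gM(x)/2$. By (P3) and the Schwarz lemma, $\|H(z)-H(x)\|\le2B^2M(x)\|z-x\|$. The map
\[
\Psi(z)=\Pi(z-x)-H_\perp^{-1}\Pi G(z)
\]
has Jacobian $H_\perp^{-1}\Pi(H(x)-H(z))$. It is therefore $(8\cdot10^{-5})$-Lipschitz on $\|z-x\|\le2\rho$. Also $\|\Psi(x)\|\le\rho/2$.

Thus, for $|s|\le\rho$, the map $\beta\mapsto\Psi(x+se+\beta)$ is a contraction of the ball of radius $\rho$ in the complexification of $e^\perp$. Let $\beta(s)$ be its fixed point. It is the uniform limit of the iterates started at $0$, so it is holomorphic in $s$ and real for real $s$. The Lipschitz bound on $\Psi$ gives property 1. The fixed-point equation says that $\Pi G(\gamma(s))=0$, and $|u|\le\delta_0+2B\rho\le1$. This is property 2.

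For property 3, the contraction estimate gives
\[
\|y-\gamma(s)\|\le\frac{\|\Pi(y-x)-\Psi(y)\|}{1-10^{-4}}\le\frac{3\|G(y)\|}{gm}.
\]
The remaining claim follows because $G$ is $B$-Lipschitz and $1+3B/(gm)\le Q$. This completes the proof.

We call $(e,\gamma,u)$ a \emph{chart} at $x$. Its \emph{amplitude} is
\[
\eta=\max_{|s|\le\rho/2}|u(s)|,
\]
with the maximum taken over complex $s$. Changing the sign of $e$ does not change $\eta$. A small amplitude means that $\gamma$ is the floor of an almost level valley. Such a valley cannot stop abruptly.

\begin{proposition}\label{step}
There is an absolute constant $\theta\in(0,1)$ with the following property. If a chart has amplitude $\eta\le\delta_0$, then $\tilde x=\gamma(r)$ satisfies $\|G(\tilde x)\|\le\eta$, and there is a chart $(\tilde e,\tilde\gamma,\tilde u)$ at $\tilde x$ with $\|\tilde e-e\|\le10^{-3}$ and $\tilde\eta\le(Q\eta)^\theta$.
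\end{proposition}

Indeed, $\|G\|\le\eta$ on $\gamma([0,r])$, so $\tilde x$ is slow. Take a chart at $\tilde x$, with the sign of $\tilde e$ chosen so that $s_0=\tilde e^T(\gamma(0)-\tilde x)\le0$. By Proposition~\ref{chart}, the points $\gamma(0)$ and $\gamma(r)$ are within $Q\eta$ of $\tilde\gamma(s_0)$ and $\tilde\gamma(0)$, respectively. Comparing the two chords, we get
\[
\big\|re-|s_0|\tilde e\big\|\le10^{-4}(r+|s_0|)+2Q\eta\le3\cdot10^{-4}r .
\]
Hence $|s_0|\ge r/2$ and $\|\tilde e-e\|\le10^{-3}$.

As $y$ runs over $\gamma([0,r])$, the coordinate $\tilde e^T(y-\tilde x)$ covers $[-r/2,0]$. So $|\tilde u|\le Q\eta$ on $[-\rho/40,0]$. We now use the two-constants theorem \cite{Ran}: there is an absolute $\theta\in(0,1)$ such that every holomorphic function bounded by $1$ on $|s|<\rho$ satisfies
\[
\max_{|s|\le\rho/2}|\tilde u|\le\Big(\max_{[-\rho/40,0]}|\tilde u|\Big)^\theta .
\]
This proves Proposition~\ref{step}.

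\subsection{Area contraction}

So far the argument is local. The global input is the following quantitative form of the Bendixson criterion \cite{Smi,LM}.

\begin{proposition}\label{area}
Let $\Gamma$ be a closed, piecewise smooth curve in $\Omega$, and let $V$ be a smooth $1$-Lipschitz vector field. Then
\[
\Big|\oint_\Gamma V^Tdx\Big|\le\frac2{gm}\oint_\Gamma\|G\|\,\|dx\| .
\]
\end{proposition}

Let $X_t$ be the flow of $\dot x=-G(x)=M(x)(T(x)-x)$. It maps $\Omega$ into itself, because $T(x)\in\mathcal C$. Suppose $\xi_1$ and $\xi_2$ solve $\dot\xi=-H\xi$ along a trajectory. The logarithmic derivative of the area $\|\xi_1\wedge\xi_2\|$ is minus the trace of $H$ on the plane that they span. By (P2), this trace is at least $gm$. Hence $X_t$ multiplies areas by at most $e^{-gmt}$.

Now consider the cylinder $(s,t)\mapsto X_t(\Gamma(s))$. Both of its partial derivatives solve $\dot\xi=-H\xi$, and at $t=0$ they equal $\Gamma'(s)$ and $-G(\Gamma(s))$. Its total area is therefore at most $(gm)^{-1}\oint_\Gamma\|G\|\,\|dx\|$.

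Cut the cylinder at time $t$, and cap it with the image under $X_t$ of a cone over $\Gamma$ in $\Omega$. The resulting surface has boundary $\Gamma$. By Stokes' theorem, $|\oint_\Gamma V^Tdx|$ is at most twice its area. The area of the cap tends to zero as $t\to\infty$, which proves the proposition.

We can now prove the central estimate.

\begin{proposition}\label{flat}
Every chart at a slow point has amplitude at least $e^{-L}$, where $L=e^{CK}$.
\end{proposition}

Let $k$ be the smallest integer with
\begin{equation}\label{k}
\frac{kr^2}{200}>rA+\frac{4I_0}{gm},\qquad I_0=J,
\end{equation}
and put $\delta=\delta_0/(kQ)$. Then $k\le CK$ and $\log(1/\delta)\le CK$. So it suffices to obtain a contradiction from a chart of amplitude at most $\delta^{(2/\theta)^{k+1}}$.

\emph{Following the valley.} We have $(Q\eta)^\theta\le\eta^{\theta/2}$ whenever $\eta\le\delta$, since $\delta\le Q^{-2}$. We can therefore apply Proposition~\ref{step} a total of $k+1$ times. This gives points $x_0,\dots,x_k$ and charts $(e_i,\gamma_i,u_i)$ with
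\[
\|G(x_i)\|\le\delta,\qquad\eta_i\le\delta,\qquad x_{i+1}=\gamma_i(r),\qquad\|e_{i+1}-e_i\|\le10^{-3}.
\]
Let $\Gamma_i$ be the path from $x_i$ to $x_{i+1}$ formed by the segment $[x_i,\gamma_i(0)]$ and the arc $\gamma_i([0,r])$. The segment has length at most $Q\delta\le10^{-5}r$. The whole of $\Gamma_i$ has length at most $2r$, and $\|G\|\le Q\delta$ on it. Since $\|x_{i+1}-x_i-re_i\|\le2\cdot10^{-4}r$, we also have
\begin{equation}\label{straight}
\|x_j-x_i\|\ge0.9\,(j-i)\,r\qquad(0\le j-i\le30).
\end{equation}

\emph{A test field.} Fix a smooth $1$-Lipschitz function $\varphi:\R^d\to[0,r]$ that vanishes outside the ball of radius $r$ and is at least $r/4$ on the ball of radius $r/2$. Set $V_l(x)=\varphi(x-x_l)e_l$.

Consider the integral of $V_l$ over the pieces $\Gamma_q$ with $|q-l|<10$. Each arc contributes a non-negative amount, because $e_l^T\gamma_q'>0$. The arc $\gamma_l([0,r/4])$ contributes at least $r^2/16$. Each of the at most $19$ segments contributes at most $rQ\delta$ in absolute value. Hence, over any collection of these pieces that includes $\Gamma_l$,
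\begin{equation}\label{circ}
\int V_l^Tdx\ge r^2/20 .
\end{equation}
Note also that a piece $\Gamma_q$ can meet the support of $V_l$ only if $\|x_q-x_l\|\le3r$.

Call a pair $i<j$ a \emph{return} if $j-i\ge10$ and $\|x_j-x_i\|\le5r$.

\emph{Case 1: there is a return.} Choose one with $j-i$ minimal. By \eqref{straight}, $j-i>30$. Put $s=e_i^T(x_j-x_i)$, so that $|s|\le5r\le\rho/2$. We close the path $\Gamma_i,\dots,\Gamma_{j-1}$ by going straight from $x_j$ to $\gamma_i(s)$, along $\gamma_i$ to $\gamma_i(0)$, and straight to $x_i$. By Proposition~\ref{chart}, this closing part has length at most $6r$, and $\|G\|\le Q\delta$ on it. The whole loop has length at most $8kr$.

Take $l=i+15$. By \eqref{straight}, $\|x_l-x_i\|\ge13r$, so the closing part misses the support of $V_l$. By the minimality of $j-i$, so does every piece $\Gamma_q$ of the loop with $|q-l|\ge10$. Now \eqref{circ} and Proposition~\ref{area} give
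\[
\frac{r^2}{20}\le\frac2{gm}\,Q\delta\cdot8kr\le8Q^2\delta kr=8\cdot10^{-5}r^2,
\]
which is false.

\emph{Case 2: there is no return.} Let $V$ be the sum of the fields $V_l$ over $l=0,10,20,\dots$ with $l<k$. Their supports are disjoint, so $V$ is $1$-Lipschitz and $\|V\|\le r$. Only pieces with $|q-l|<10$ meet the support of $V_l$. By \eqref{circ}, the integral of $V$ along $\Gamma_0,\dots,\Gamma_{k-1}$ is at least $kr^2/200$.

Close this path by the segment $[x_k,x_0]$. On that segment, the integral of $V$ is at most $rA$ in absolute value, and the integral of $\|G\|$ is at most $J$. Proposition~\ref{area} gives
\[
\frac{kr^2}{200}\le rA+\frac2{gm}(J+2krQ\delta)\le rA+\frac{4J}{gm}.
\]
This contradicts \eqref{k}, and Proposition~\ref{flat} is proved.

\subsection{Counting the stationary points}\label{count}

It remains to count the zeros in one chart, and then to count the charts. The first task is standard.

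\begin{proposition}\label{zeros}
Let $u$ be holomorphic with $|u|\le1$ on $|s|<\rho$, and suppose that $\max_{|s|\le\rho/2}|u|\ge e^{-L}$. Let $s_1,\dots,s_q$ be its zeros in $|s|\le3\rho/4$, listed with multiplicity. Then $q\le11L$, and
\begin{equation}\label{minmod}
|u(s)|\ge e^{-25L}\prod_{i=1}^q\frac{|s-s_i|}{2\rho}\qquad(|s|\le\rho/2).
\end{equation}
\end{proposition}

To see this, scale to $\rho=1$ and write $u=u_1\prod_i(s-s_i)/(1-\bar s_is)$. The maximum principle gives $|u_1|\le1$. For $|s|\le1/2$, the modulus of each factor lies between $|s-s_i|/2$ and $10/11$. Thus $(10/11)^q\ge e^{-L}$, and $q\le11L$. The function $-\log|u_1|$ is non-negative and harmonic on $|s|<3/4$, and it is at most $L$ at some point of $|s|\le1/2$. By Harnack's inequality, it is at most $25L$ on that whole disc. This gives \eqref{minmod}.

For the second task, a volume argument would bring in the dimension. We use Maurey's sampling argument \cite{Pis} instead.

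\begin{proposition}\label{cover}
The slow points can be covered by $e^{CK}$ balls of radius $\rho/2$ with slow centers.
\end{proposition}

Let $q=\lceil128A^2/\rho^2\rceil$, and let $x$ be slow. By Chebyshev's inequality, the mean of $q$ independent draws from $\pi_x$ is within $\rho/8$ of $T(x)$, and hence within $3\rho/16$ of $x$, with probability at least $1/2$. Since $\nu\ge m\pi_x$, the same event has probability at least $m^q/2$ for draws from $\nu$. For slow points at mutual distance at least $\rho/2$, these events are disjoint. Any such family therefore has at most $2m^{-q}\le e^{CK}$ members, and a maximal family gives the cover.

We can now prove Proposition~\ref{general}. Fix a chart at each center of the cover. Let $Z$ consist of the points $\gamma(\re s_i)$, over all these charts and all their zeros $s_i$ as in Proposition~\ref{zeros}. By Propositions~\ref{flat}--\ref{cover}, $|Z|\le e^{CK}$.

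Let $y\in\Omega$ and $\tau=\min\{1,\dist(y,Z)\}$. If $y$ is not slow, then $\|G(y)\|>\delta_0$. Otherwise, $y$ is within $\rho/2$ of a center $x$, and we put $s=e^T(y-x)$. Either $Q\|G(y)\|\ge\tau/2$, or $\|y-\gamma(s)\|\le\tau/2$. In the latter case $|s-s_i|\ge\tau/4\ge2\rho\tau$ for every $i$, and so
\[
Q\|G(y)\|\ge|u(s)|\ge e^{-25L}\tau^{11L}.
\]
In every case $\|G(y)\|\ge(\tau/2)^N$, provided that $N\ge37L+\log_2(2Q/\delta_0)$. This proves Proposition~\ref{general}, and with it part 1 of Theorem~\ref{main}.

\subsection{Convergence rate}

We return to \eqref{cost} with $\varepsilon=1$ and prove part 2 of Theorem~\ref{main}. Here $C'$ denotes constants that depend only on $p$ and $A$. For $t\ge1$, the iterates lie in $\mathcal C$. Put $d_t=\|x^{(t+1)}-x^{(t)}\|$. Since $F$ is concave, $\Phi(y)\le\Phi(x)+G(x)^T(y-x)+\frac12M(x)\|y-x\|^2$. This is the majorization used in \cite{Cha}. It gives
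\begin{equation}\label{descent}
\Phi(x^{(t)})-\Phi(x^{(t+1)})\ge md_t^2/2,\qquad\text{while}\qquad\|G(x^{(t)})\|\le d_t .
\end{equation}

\begin{proposition}\label{values}
Let $0<\delta\le\delta_1=\min\{\delta_0,e^{-25L}/(2Q)\}$. The values of $\Phi$ on $\{y\in\Omega:\|G(y)\|\le\delta\}$ can be covered by $C'$ intervals of length $C'\delta^{1+1/N}$.
\end{proposition}

It is enough to treat one ball of the cover. For $y$ in this ball, Proposition~\ref{chart} gives $|\Phi(y)-\Phi(\gamma(s))|\le Q^2\delta^2$, where $s$ belongs to
\[
\Sigma=\{s\in[-\rho/2,\rho/2]:|u(s)|\le Q\delta\}.
\]
Apply Proposition~\ref{zeros} to $(u\pm Q\delta)/2$, with $L+2$ in place of $L$. It shows that $\Sigma$ is a union of at most $C'$ intervals. By \eqref{minmod}, each point of $\Sigma$ is within $C'\delta^{1/N}$ of a zero $s_i$, so $\Sigma$ has measure at most $C'\delta^{1/N}$. The claim follows because $\frac d{ds}\Phi(\gamma(s))=u(s)$.

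By \eqref{descent}, the values $\Phi(x^{(t)})$ at the times with $\delta/2<d_t\le\delta$ are at least $m\delta^2/8$ apart. For $\delta\le\delta_1$, there are thus at most $C'\delta^{-1+1/N}$ such times. Again by \eqref{descent}, at most $C'$ steps exceed $\delta_1$. Summing over dyadic scales, we get
\[
\#\{t\ge1:d_t>\delta\}\le C'\delta^{-1+1/N}\qquad(0<\delta\le A).
\]
So the $k$-th largest step is at most $C'k^{-N/(N-1)}\le C'k^{-1-1/N}$. The steps are summable, and the iterates converge to a fixed point $x^\star$ of $T$.

For the last assertion, take a chart at $x^\star$. Then $\gamma(0)=x^\star$, and $u$ vanishes at $0$ to some order $q\le11L\le N$. For $y$ near $x^\star$, Proposition~\ref{chart} gives $|s|^q=O(\|G(y)\|)$, and hence
\[
|\Phi(y)-\Phi(x^\star)|=O\big(\|G(y)\|^2+|s|^{q+1}\big)=O\big(\|G(y)\|^{1+1/N}\big).
\]
This is a \L ojasiewicz inequality with a uniform exponent, and we conclude in the usual way \cite{AB}. By \eqref{descent}, the gaps $\Delta_t=\Phi(x^{(t)})-\Phi(x^\star)$ eventually satisfy $\Delta_t-\Delta_{t+1}\ge c\Delta_t^{2N/(N+1)}$ for some $c>0$. Hence $\Delta_t=O(t^{-(N+1)/(N-1)})$. By Cauchy--Schwarz,
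\[
\sum_{t\le i<2t}d_i\le(2t\Delta_t/m)^{1/2}=O(t^{-1/(N-1)}).
\]
Summing over dyadic blocks gives the stated rate.

\subsection{Other costs and the threshold at $p=0$}

We now prove Theorem~\ref{other} and part 4 of Theorem~\ref{main}. In each case, all stationary points lie in $\mathcal C$, so Proposition~\ref{general} counts all of them.

\emph{Gaussian noise.} Put $\lambda=h^2/(h^2+2\sigma^2)$. The weight $e^{-\|P-y\|^2/h^2}$ turns the density $\mathcal N(a,\sigma^2\I)$ into a multiple of $\mathcal N(\lambda a+(1-\lambda)y,\lambda\sigma^2\I)$. Measure lengths in units of $\sigma\sqrt{\lambda d}$. The expected cost is then a positive multiple of $\int F(\|x-a\|^2)\,d\nu(a)$, where the support of $\nu$ has diameter at most $R/\sigma$, and $F(\|v\|^2)=\mathbf E\|v+\xi\|^p$ with $\xi\sim\mathcal N(0,\I/d)$.

Use $\|v\|^p\propto\int_0^\infty(1-e^{-b\|v\|^2})b^{-1-p/2}db$, take the Gaussian expectation, and substitute $\mu=b/(1+2b/d)$. This gives
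\[
f(t)\propto\int_0^\infty e^{-\mu t}\mu^{-p/2}\psi(\mu)\,d\mu,\qquad
\psi(\mu)=(1-2\mu/d)_+^{(d+p)/2-1}.
\]
Since $\psi$ is non-increasing, $t^{1-p/2}f(t)$ is non-decreasing. By \eqref{trace}, (P2) holds with $g=p$.

For $d\ge3$, we have $\psi(\mu)\le e^{-\mu/3}$, and $\psi\ge3^{-3/2}$ on $[0,1]$. After normalizing $f(0)=1$, the function $f(t)$ is therefore within absolute constant factors of $(1+t)^{p/2-1}$. If $\|\zeta\|\le1/4$ and $z=(v+\zeta)^T(v+\zeta)$, then $\re z+1/3\ge(1+t)/7$. It follows that $|f(z)|+(1+t)|f'(z)|\le Cf(t)$. So (P3) holds with an absolute $B$, and $m$ and $J$ are as for \eqref{cost} up to absolute factors. This proves part 1.

\emph{Analytic weights.} Normalize $f(0)=1$. If $(tf)'>0$, then \eqref{trace} and the compactness of $[0,A^2]$ give (P2). Also, $f$ is holomorphic near $[0,A^2]$, and $|(v+\zeta)^T(v+\zeta)-t|\le2A\|\zeta\|+\|\zeta\|^2$. This gives (P3). All the constants depend only on $f$ and $A$.

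Suppose instead that $(tf)'<0$ at $t_0$. Let $\nu$ be uniform on the vertices of a regular $n$-gon of radius $\sqrt{t_0}$, with $n\ge3$. The Hessian at the center is $(f(t_0)+t_0f'(t_0))\I$, which is negative definite. A global minimizer exists in the convex hull, and it is not the center. Its $n$ rotations are distinct global minimizers. This proves part 2.

For $f(t)=(1+t)^{p/2-1}$ with $p<0$, we have $(tf)'<0$ exactly when $t>2/|p|$. Taking $t_0=D^2/(4\varepsilon)$ proves part 4 of Theorem~\ref{main}.

\emph{Gaussian mixtures.} Center the ball at the origin, and let $\Phi$ be minus the logarithm of the mixture. Then (P1) holds with $M=1$, $d\pi_x\propto e^{-\|x-a\|^2/2}d\nu$, $A=5$ and $m=e^{-A^2/2}$. The Hessian is $\I-\operatorname{Cov}(\pi_x)$, and the covariance has trace at most $R^2$. So (P2) holds with $g=\min(1,2-R^2)$. In the formula
\[
G(x+\zeta)=x+\zeta-\frac{\int ae^{\zeta^Ta}\,d\pi_x}{\int e^{\zeta^Ta}\,d\pi_x},
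\]
the denominator has real part at least $1/2$ for $\|\zeta\|\le1/4$. Hence (P3) holds with an absolute $B$. For $R>\sqrt2$, use the polygon above with $f(t)=e^{-t/2}$ and $t_0=R^2$. This proves part 3.

\subsection{Exponentially many local minima}

It remains to prove part 3 of Theorem~\ref{main}. We build a long tube of data points along whose axis the cost is almost constant, and then add a very small, fast ripple. Let $\varepsilon=1$. From now on, constants depend only on $p\in[0,1)$. For a measure $\lambda$ on the half-plane $\{(a,y):y>0\}$, put
\[
U_\lambda(t)=\int k_t\,d\lambda,\qquad k_t(a,y)=E_p\Big(\sqrt{(t-a)^2+y^2}\Big).
\]

\begin{proposition}\label{ripple}
For all large $\Lambda$, there are a finite positive measure $\lambda$ on $[-\Lambda,\Lambda]\times[1,2]$, and numbers $\alpha>0$ and $\omega\ge e^{c\Lambda}$, such that $|U_\lambda(t)-\mathrm{const}-\alpha\cos\omega t|\le\alpha/4$ on $[-1,1]$.
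\end{proposition}

We first explain why this suffices. Replace $\lambda$ by a finitely supported positive measure, at the cost of a further uniform error $\alpha/4$. Then $U_\lambda$ has a local minimum between any two consecutive maxima of the cosine. This gives at least $\omega/\pi-2$ local minima, and they are strict because $U_\lambda$ is analytic and non-constant.

Split each atom $(a,y)$ equally among the points $(a,\pm\sqrt{y^2-1},0)$ and $(a,0,\pm\sqrt{y^2-1})$ of $\R^3$. These data have diameter at most $2\Lambda+4$, and $\Phi(t,0,0)$ is a positive multiple of $U_\lambda(t)$. On the axis, symmetry makes the transverse gradient vanish and the transverse Hessian a multiple of the identity. This multiple is positive by (P2). Each strict local minimum along the axis is therefore a strict local minimum of $\Phi$ in $\R^3$.

We prove Proposition~\ref{ripple} in three steps.

\emph{A nearly level tube.} Let $\nu_0(a)=(1-a^2/\Lambda^2)^{-(1+p)/2}\ge1$ on $(-\Lambda,\Lambda)$. This is the classical equilibrium density: $\int E_p(|t-a|)\nu_0(a)\,da$ is constant for $|t|<\Lambda$ \cite{PS}. For $p=0$ this is the arcsine law. For $p>0$, scale to $\Lambda=1$, differentiate in $t$, and substitute $a=(b+t)/(1+bt)$; the integrand becomes odd in $b$.

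Let $d\lambda_0=\nu_0(a)\,da\,dy$ on $(-\Lambda,\Lambda)\times[1,2]$, and put
\[
\kappa(s)=\int_1^2\Big[E_p\big(\sqrt{s^2+y^2}\big)-E_p(|s|)\Big]dy .
\]
This function is even and integrable. It extends holomorphically to $\re s>4$, where $|\kappa(s)|\le C|s|^{p-2}$. For real $|t|<\Lambda/4$,
\[
U_{\lambda_0}(t)=\mathrm{const}+\int_{-\Lambda/2}^{\Lambda/2}\kappa(s)\nu_0(t+s)\,ds
+\sum_\pm\int_{\Lambda/2\pm t}^{\Lambda}\kappa(a\mp t)\nu_0(a)\,da .
\]
Take the last two integrals along straight segments. Then all three are holomorphic on the complex disc $|t|<\Lambda/4$. The first is $O(1)$ there, and the other two are $O(\Lambda^{p-1})$. By the Schwarz lemma, the extension of $u_0=U_{\lambda_0}-U_{\lambda_0}(0)$ satisfies
\begin{equation}\label{u0}
|u_0(t)|\le C|t|/\Lambda\qquad(|t|<\Lambda/4).
\end{equation}

\emph{Prescribing a correction.} Let $\ell\ge2$. Let $\phi$ be holomorphic near the rectangle $|\re t|\le\ell+4$, $|\im t|\le3$, and real on the real axis. Write $\phi^*(a)=\max_{|z-a|\le3}|\phi(z)|$. We claim that there is a signed density $q_1$ on $[-\ell,\ell]\times[1,2]$ such that
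\begin{equation}\label{rep}
|q_1(a,y)|\le C\phi^*(a),\qquad
\max_{[-1,1]}|U_{q_1}-\phi|\le C\ell\max_{\ell\le|a|\le\ell+1}\phi^*(a).
\end{equation}

The operator $\mathcal L=\partial_a^2+\partial_y^2-(p/y)\partial_y=y^p\operatorname{div}(y^{-p}\nabla\,\cdot\,)$ annihilates $k_t$. It also annihilates
\[
W(a,y)=\sum_{j\ge0}(-1)^jc_jy^{2j}\phi^{(2j)}(a),\qquad c_0=1,\quad c_j=\frac{c_{j-1}}{2j(2j-1-p)} .
\]
We have $(2j)!\,c_j\le(j+1)/(1-p)$. Cauchy's estimates therefore give $|W|+\|\nabla W\|\le C\phi^*(a)$ for $|a|\le\ell+1$ and $|y|\le2$.

Put $\widetilde W=\zeta_1(a)\zeta_2(y)W$, where $\zeta_1$ and $\zeta_2$ are smooth even cutoffs with bounded first and second derivatives. We take $\zeta_1=1$ on $|a|\le\ell$, with support in $|a|<\ell+1$, and $\zeta_2=1$ on $|y|\le1$, with support in $|y|<2$. Apply Green's identity on the half-plane with a small half-disc around $(t,0)$ removed. The terms on the axis vanish, because $\partial_y\widetilde W$ and $\partial_yk_t$ are $O(y)$ there. The flux of $y^{-p}\nabla k_t$ through the half-circle is $b_p=\int_0^\pi(\sin\vartheta)^{-p}d\vartheta$. Shrinking the half-disc, we get
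\[
\phi(t)=\iint_{y>0}k_t\,q\,da\,dy\quad(|t|\le1),\qquad q=b_p^{-1}y^{-p}\mathcal L\widetilde W .
\]
The density $q$ vanishes where $|a|<\ell$ and $y<1$, and $|q|\le Cy^{-p}\phi^*(a)$. Let $q_1$ be its restriction to $|a|<\ell$. On the rest of the support, $|k_t|\le C\ell$ and $y^{-p}$ is integrable. This proves \eqref{rep}.

\emph{Adding the ripple.} Take $\ell=c'\Lambda$, where $c'>0$ is small and is fixed below. Put $\omega=e^{\ell/7}$, $\alpha=e^{-4\omega}$, and
\[
\chi(t)=\int_{-\ell/2}^{\ell/2}e^{-\cosh((t-s)/3)}ds\Big/\int_{\R}e^{-\cosh(s/3)}ds .
\]
In the strip $|\im t|\le3$, we have $\re\cosh(t/3)\ge\frac12\cosh(\re t/3)$, and so $|\chi|\le C$. For large $\ell$, the same inequality gives $|\chi|\le e^{-5\omega}$ on the part of the strip with $|\re t|\ge\ell-3$, and $|1-\chi|\le e^{-5\omega}$ on $[-1,1]$.

Apply \eqref{rep} to $\phi=(\alpha\cos\omega t-u_0)\chi$. By \eqref{u0}, $|q_1|\le C(e^{-\omega}+(\ell+7)/\Lambda)$. This is at most $1$ if $c'$ is small and $\Lambda$ is large. The measure $\lambda=\lambda_0+q_1\,da\,dy$ is then positive, and on $[-1,1]$,
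\[
U_\lambda=U_{\lambda_0}(0)+u_0+\phi+O(\ell e^{-5\omega})
=U_{\lambda_0}(0)+\alpha\cos\omega t+O(\ell e^{-5\omega}).
\]
Since $\ell e^{-5\omega}=o(\alpha)$, Proposition~\ref{ripple} follows. The proof of Theorem~\ref{main} is complete.

\section{Discussion}

There are two thresholds in the family \eqref{cost}. Convexity is lost at $p=1$, while area contraction lasts down to $p=0$. Between the two, enlarging the search window or the patch cannot create arbitrarily many traps for IRLS, as long as $D/\sqrt\varepsilon$ stays bounded. Below $p=0$, adding points can do so. For finite data the regularization is essential, since with $\varepsilon=0$ and $0<p<1$ every data point is a local minimum. For the expected cost under Gaussian noise, Theorem~\ref{other} shows that the ratio of the intensity range to the noise level takes the place of $D/\sqrt\varepsilon$.

The minima of Proposition~\ref{ripple} all lie on a segment of length $2\sqrt\varepsilon$. A packing argument such as Proposition~\ref{cover} cannot count them. It is Proposition~\ref{flat} that limits the size of such a cluster, and it does so by following the cost far from the cluster itself.

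The results have limits. The bound \eqref{N} is very large for the small values of $\varepsilon$ used in practice, and part 3 of Theorem~\ref{main} shows that any bound free of $n$ must be large. For fixed $0<p<1$, the logarithm of the maximal number of stationary points lies between $c_pA$ and $C_pA^2\log A$ for large $A$, and we have not determined its order. At $p=0$, our upper estimate is $CA^8\log A$. We do not treat the borderline cases of Theorem~\ref{other}, namely $R=\sqrt2$ and weights for which $(tf)'$ is non-negative but has zeros. The conjecture in \cite{BCD} of a bound linear in $n$ for $p=\varepsilon=0$ is a different question and is not settled here. Finally, we bound the number of possible limits of IRLS, but we do not determine which of them is reached from the NLM initialization.

\begin{thebibliography}{99}

\bibitem{BCM} A. Buades, B. Coll, and J.-M. Morel, ``A review of image denoising algorithms, with a new one,'' \emph{Multiscale Model. Simul.}, vol. 4, 2005.

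\bibitem{CS12} K. N. Chaudhury and A. Singer, ``Non-local Euclidean medians,'' arXiv:1207.3056, 2012.

\bibitem{CS13} K. N. Chaudhury and A. Singer, ``Non-local patch regression: Robust image denoising in patch space,'' arXiv:1211.4264, 2012.

\bibitem{Cha} K. N. Chaudhury, ``On the convergence of the IRLS algorithm in Non-Local Patch Regression,'' arXiv:1303.0417, 2013.

\bibitem{AMA} P.-A. Absil, R. Mahony, and B. Andrews, ``Convergence of the iterates of descent methods for analytic cost functions,'' \emph{SIAM J. Optim.}, vol. 16, 2005.

\bibitem{AB} H. Attouch and J. Bolte, ``On the convergence of the proximal algorithm for nonsmooth functions involving analytic features,'' \emph{Math. Program.}, vol. 116, 2009.

\bibitem{GNS} A. Gabrielov, D. Novikov, and B. Shapiro, ``Mystery of point charges,'' \emph{Proc. London Math. Soc.}, vol. 95, 2007.

\bibitem{AEH} C. Am\'endola, A. Engstr\"om, and C. Haase, ``Maximum number of modes of Gaussian mixtures,'' \emph{Inf. Inference}, vol. 9, 2020.

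\bibitem{BCD} I. Bauer, F. Catanese, and A. J. Di Scala, ``Higher dimensional lemniscates: the geometry of $r$ particles in $n$-space with logarithmic potentials,'' arXiv:1506.01919, 2015.

\bibitem{DYPS} A. Dytso, S. Yagli, H. V. Poor, and S. Shamai, ``The capacity achieving distribution for the amplitude constrained additive Gaussian channel: An upper bound on the number of mass points,'' \emph{IEEE Trans. Inf. Theory}, vol. 66, 2020.

\bibitem{PW} Y. Polyanskiy and Y. Wu, ``Self-regularizing property of nonparametric maximum likelihood estimator in mixture models,'' arXiv:2008.08244, 2020.

\bibitem{CoS} M. Cornalba and B. Shiffman, ``A counterexample to the `transcendental B\'ezout problem','' \emph{Ann. of Math.}, vol. 96, 1972.

\bibitem{Smi} R. A. Smith, ``Some applications of Hausdorff dimension inequalities for ordinary differential equations,'' \emph{Proc. Roy. Soc. Edinburgh Sect. A}, vol. 104, 1986.

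\bibitem{LM} Y. Li and J. S. Muldowney, ``On Bendixson's criterion,'' \emph{J. Differential Equations}, vol. 106, 1993.

\bibitem{Ran} T. Ransford, \emph{Potential Theory in the Complex Plane}. Cambridge Univ. Press, 1995.

\bibitem{Pis} G. Pisier, ``Remarques sur un r\'esultat non publi\'e de B. Maurey,'' \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--1981.

\bibitem{PS} G. P\'olya and G. Szeg\H{o}, ``\"Uber den transfiniten Durchmesser (Kapazit\"atskonstante) von ebenen und r\"aumlichen Punktmengen,'' \emph{J. Reine Angew. Math.}, vol. 165, 1931.

\end{thebibliography}

\end{document}
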